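\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{innerrestated}{Theorem}
\newenvironment{restated}[1]
  {\renewcommand\theinnerrestated{#1}\innerrestated}{\endinnerrestated}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
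\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Neural Parametric Fokker--Planck Equation with Strongly Convex Potentials:
Small Equilibrium Error per Coordinate in High Dimension with Flows of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time error of the neural parametric Fokker--Planck equation of Liu, Li, Zha and Zhou, for potentials on $\R^d$ with $0\prec\lambda I\preceq\nabla^2V\preceq\kappa\lambda I$. The known bound for this error contains a projection residual whose size is unknown. We replace it, for a particular normalizing flow, by an explicit quantity. After a uniformly random rotation, the Gibbs distribution is within expected Kullback--Leibler divergence $\eps d+O(\kappa^3\log(ed))$ of a coupling flow with constant Jacobian determinant, depth independent of $d$, and $O(d^{\lceil4\kappa/\eps\rceil+1})$ parameters. On this family the parametric equation, with its exact Wasserstein metric and no damping, is globally well posed and approaches that error level at the rate $e^{-2\lambda t}$. Its semi-implicit scheme converges for every step size. A sampled Euler scheme for the relaxed metric, started within distance of order $\sqrt d$ from the minimizer of $V$, reaches the same error up to a constant factor at a cost polynomial in $d$ for fixed $\kappa$ and $\eps$. If the layers may call $\nabla V$, the number of calls needed for training, sampling and density evaluation is independent of $d$. The results concern the approach to equilibrium, not the transient solution.
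\end{abstract}

\section{Introduction}
The Fokker--Planck equation governs the law of a diffusing particle, and its relaxation to equilibrium underlies much of computational statistical physics and Bayesian inference. We consider
\begin{equation}\label{eq:fpe}
 \partial_t\rho_t=\nabla\cdot(\rho_t\nabla V)+D\Delta\rho_t\qquad\text{on }\R^d,
\end{equation}
where $D>0$. The equilibrium is the Gibbs distribution $\rho_*\propto e^{-V/D}$. Unless stated otherwise, we assume
\begin{equation}\label{eq:hess}
 V\in C^2(\R^d),\qquad \lambda I\preceq\nabla^2V\preceq\Lambda I,\qquad \lambda>0,\qquad \kappa=\Lambda/\lambda .
\end{equation}
No sparsity, low-dimensional structure or further smoothness is assumed.

When $d$ is large, grids are out of reach. Simulating the Langevin diffusion gives samples but not their density. A normalizing flow gives both, provided that a good one exists and can be found. The goal of this paper is to prove that in high dimension the equilibrium of \eqref{eq:fpe} has such a flow, to any prescribed accuracy per coordinate, and that gradient dynamics find it without the curse of dimensionality.

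\subsection{The parametric equation and its error floor}
Let $p=\mathcal N(0,I_d)$, let $\{T_\theta\}_{\theta\in\Theta}$ be a family of invertible maps, and put $\rho_\theta=T_{\theta\sharp}p$. Liu, Li, Zha and Zhou \cite{LLZZ} replace \eqref{eq:fpe} by the \emph{neural parametric Fokker--Planck equation}
\begin{equation}\label{eq:pfpe}
 \dot\theta_t=-G(\theta_t)^{-1}\nabla H(\theta_t),\qquad H(\theta)=D\,\KL(\rho_\theta\|\rho_*),
\end{equation}
in which $G$ is the pullback of the Wasserstein metric to $\Theta$. Under \eqref{eq:hess}, their asymptotic estimate \cite[Theorem 5.1]{LLZZ} gives
\begin{equation}\label{eq:old}
 \KL(\rho_{\theta_t}\|\rho_*)\le \frac{\delta_0}{\lambda D}+e^{-\lambda t}\,\KL(\rho_{\theta_0}\|\rho_*).
\end{equation}
Here $\del0$ is the supremum over $\Theta$ of the squared distance from the Wasserstein gradient to the tangent space of the family.

Three questions are left open there. The first is how the error floor depends on the network, which \cite[section 5.1]{LLZZ} singles out as a basic problem. The second is for which networks \eqref{eq:pfpe} is well posed: the solvability of the elliptic equations that define $G$, and the invertibility of $G$, are assumed. The third is whether the cost of training can be bounded polynomially in $d$. We address all three for the long-time behavior.

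We measure errors on the scale $\eps d$. Relative entropy adds over independent coordinates, and both the initial error and the error of the best Gaussian approximation can be of order $d$.

\subsection{Computational method}
Our pushforward maps have the form
\begin{equation}\label{eq:flowintro}
 T_\theta(x)=Q\big(\sigma\odot x+b(x)\big).
\end{equation}
The orthogonal matrix $Q$ is drawn once from the Haar measure and then frozen. The vector $\sigma\in(0,\infty)^d$ scales the coordinates. These are cut into at most $L$ consecutive blocks, and $b_i$ is a trainable combination of features of degree at most $k$ in the variables of the earlier blocks. The map is thus a composition of $L$ or fewer additive coupling layers \cite{NICE} with constant scales, followed by a rotation. Its inverse and its density are explicit.

We analyze \eqref{eq:pfpe} itself, the semi-implicit scheme proposed in \cite{LLZZ}, and a sampled forward Euler scheme for the relaxed metric of \cite{PWGF}.

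\subsection{Major ingredients of the proof}
\begin{itemize}
\item (Random coordinates) The family \eqref{eq:flowintro} looks too small, because its conditional laws are Gaussian with constant variances. For $Q=I$ it is too small. We show that after a random rotation almost all conditional laws of $\rho_*$ are nearly of this kind. The total defect, summed over the $d$ coordinates, is only $O(\log d)$ for fixed $\kappa$.
\item (Low degree) The Knothe--Rosenblatt map of $\rho_*$ minimizes a strongly convex functional. Comparing it with its Ornstein--Uhlenbeck average shows that its Hermite spectrum lies mostly in degrees that do not grow with $d$.
\item (Convexity) On this family $H$ is strongly convex and $G\preceq I$. Hence the dynamics reach the best approximation in the family, whatever the projection residual is along the way.
\end{itemize}

\subsection{Sketch of the analysis}
Let $\mathcal E_{k,L}(Q)$ be the least value of $\KL(\rho_\theta\|\rho_*)$ over the maps \eqref{eq:flowintro} whose scales lie in $[\sqrt{D/\Lambda},\sqrt{D/\lambda}]$. Our main result bounds it.

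\begin{restated}{\ref{thm:approx}}[Approximation error]
Under \eqref{eq:hess}, for all $d,k,L\ge1$,
\[
 \E_Q\,\mathcal E_{k,L}(Q)\le\frac{2\kappa d}{k}+\frac{\kappa^2d\log(eL)}{2L}+53\,\kappa^3\log(ed).
\]
The first term is absent if the shifts $b_i$ are arbitrary square-integrable functions of the earlier blocks. The second is absent if $L\ge d$.
\end{restated}

The family has at most $2d^{k+1}$ parameters and does not depend on $V$. The next theorem says that the parametric equation attains this error.

\begin{restated}{\ref{thm:conv}}[Asymptotic convergence]
Under \eqref{eq:hess}, for finite $k$ and every $L$, $Q$ and $\theta_0$, equation \eqref{eq:pfpe} has a unique global solution, and
\[
 \KL(\rho_{\theta_t}\|\rho_*)\le\mathcal E_{k,L}(Q)+e^{-2\lambda t}\,\KL(\rho_{\theta_0}\|\rho_*).
\]
\end{restated}

Theorem \ref{thm:semi} is the counterpart for the semi-implicit scheme, and Corollary \ref{cor:pert} allows bounded nonconvex perturbations of $V$. The last main theorem includes all sampling and optimization errors.

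\begin{restated}{\ref{thm:cost}}[Cost of training]
Assume \eqref{eq:hess}, choose units in which $\lambda=D=1$, and assume $|\nabla V(0)|^2\le d$. For $0<\eps\le1$, Algorithm \ref{alg} returns a flow of depth $O(\kappa^2\eps^{-1}\log(2\kappa/\eps))$ with
\[
 \E\,\KL(\rho_\theta\|\rho_*)\le4\eps d+106\,\kappa^3\log(ed).
\]
With fixed features of degree $k=\lceil4\kappa/\eps\rceil$, it uses at most $C(\kappa,\eps)\,d^{3k+1}$ arithmetic operations and calls to $\nabla V$. With features built from $\nabla V$, training, drawing a sample and evaluating the density each take at most $\exp(C\kappa\log^2(2\kappa/\eps))$ calls to $\nabla V$, in every dimension.
\end{restated}

For models that have no access to $V$ after training, the exponent of $d$ must grow as a power of $1/\eps$. We deduce this in Proposition \ref{prop:lower} from a recent theorem of Baliga \cite{Baliga}.

We do not bound $\delta_0$, and we do not claim that $\rho_{\theta_t}$ follows $\rho_t$ during the transient.

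\subsection{Literature review}
Error estimates for parametric evolutions are usually conditional. Those in \cite{LLZZ,PWGF} contain a projection residual. Those for regularized Dirac--Frenkel dynamics \cite{FLLN} assume that the tangent spaces approximate well, a property that can be lost during the evolution \cite{ZCVP}. Recent convergence results for neural gradient flows assume local nondegeneracy of the parametrization \cite{ZWY}, or make hypotheses on approximation and optimization \cite{LiLiu}.

In variational inference for log-concave targets, polynomial-time guarantees are known for Gaussian families \cite{Lambert,Domke} and for product families \cite{JCP}. These families can leave an error of order $d$. Inference with triangular maps is surveyed in \cite{Marzouk}. The convexity of relative entropy in a monotone map is well known and was used for this purpose in \cite{Kim}. Our optimization arguments are standard consequences of it, close to those for Gaussian families in \cite{Domke}. The new point is that a convex family of polynomial size is accurate.

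For triangular maps, Zech and Marzouk \cite{ZM} prove dimension-independent approximation rates under analyticity and a decaying importance of the coordinates. Well-conditioned coupling flows approximate log-concave laws after padding with extra variables \cite{Lee}. Coupling layers alternating with random rotations whiten a covariance at a rate that is stable in the dimension \cite{Draxler1}. Flows with constant Jacobian determinant are not universal in a fixed dimension \cite{Draxler2}. Theorem \ref{thm:approx} shows that under \eqref{eq:hess} this restriction costs only $O(\kappa^3\log(ed))$.

The closest quantitative work we know is \cite{Baliga}. It learns strongly log-concave laws from independent samples, by polynomial regression of the score and a reverse diffusion, with sharp rates in the degree. The dependence on the degree is better there than ours. That method needs samples of the target and does not return an invertible map. We are not aware of an earlier proof that gradient training of a normalizing flow on the reverse relative entropy reaches arbitrary accuracy per coordinate, at polynomial cost, on the whole class \eqref{eq:hess}.

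Several of our tools have precedents. Typical marginals of a high-dimensional law are nearly Gaussian \cite{Sudakov,Klartag}. Reeves \cite{Reeves} proved entropic versions for random projections, and Reeves and Pfister \cite{RP} applied them to successive conditioning on random measurements. Lemma \ref{lem:clt} is a result of this type with rate $1/n$, which is what makes the total defect logarithmic. Sobolev estimates related to Lemma \ref{lem:spectrum} appear in \cite{Kolesnikov} for optimal maps and in \cite{KR} for triangular ones. The one-dimensional entropy identity \eqref{eq:tal} is Talagrand's \cite{Talagrand}. Unrolling a gradient descent in function space into a network is an idea from \cite{MLR}.

\subsection{Organization of this paper}
Section \ref{sec:background} collects facts on log-concave densities and triangular maps. Section \ref{sec:param} defines the flows and proves that the parametric equation is well posed. Section \ref{sec:methods} describes the numerical schemes. Section \ref{sec:analysis} proves the error estimates, and section \ref{sec:limits} gives two lower bounds.

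\section{Background on strongly log-concave densities}\label{sec:background}
Measuring length in units of $\sqrt{D/\lambda}$ and time in units of $1/\lambda$ reduces \eqref{eq:hess} to $\lambda=D=1$ and $\Lambda=\kappa$. We call these \emph{normalized units}. Relative entropy is unchanged by this rescaling. We write $\|\cdot\|$ for the norm of $L^2(p)$. The letters $c$ and $C$ denote positive constants, which are absolute unless a dependence is shown.

\subsection{Functional inequalities and conditioning}
Let $\mathcal C_n$ be the set of probability densities $\mu=e^{-W}$ on an $n$-dimensional Euclidean space with $W\in C^2$ and $I\preceq\nabla^2W\preceq\kappa I$. We use the following classical facts about $\mu\in\mathcal C_n$ and $Y\sim\mu$.
\begin{enumerate}
\item[(F1)] The Poincar\'e, logarithmic Sobolev and Talagrand inequalities hold \cite{BGL,OV}:
\[
 \Var_\mu f\le\E_\mu|\nabla f|^2,\qquad \Ent_\mu(f^2)\le2\,\E_\mu|\nabla f|^2,\qquad W_2^2(\nu,\mu)\le2\,\KL(\nu\|\mu).
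\]
\item[(F2)] The restriction of $\mu$ to an affine subspace, once normalized, satisfies the same Hessian bounds. So does the marginal of $\mu$ on a linear subspace \cite{BL}.
\item[(F3)] For $n=1$, the increasing map that sends $\mathcal N(0,1)$ to $\mu$ has derivative in $[\kappa^{-1/2},1]$ \cite{Caffarelli}.
\item[(F4)] Integration by parts gives $\E|\nabla W(Y)|^2=\E\Delta W(Y)\le\kappa n$. If $y_*$ minimizes $W$, it also gives $\E|Y-y_*|^2\le\E[\nabla W(Y)\cdot(Y-y_*)]=n$.
\end{enumerate}
The density $\mu$ and its first two derivatives have Gaussian decay, which justifies the differentiations under the integral below.

\begin{lemma}[Conditional moments]\label{lem:cond}
Let $Y\sim\mu\in\mathcal C_n$, and let $Z$ be the orthogonal projection of $Y$ on a subspace $E$. Put
\[
 M(z)=\E[Y\mid Z=z],\qquad \tau(z)^2=\E\big[|Y-M(z)|^2\mid Z=z\big].
\]
Then $|\partial_vM|^2\le\kappa$ and $|\partial_v\tau|^2\le\kappa$ for every unit vector $v\in E$.
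\end{lemma}

The proof is in Appendix \ref{app}.

\subsection{Triangular maps}
Call a Borel map $T\in L^2(p;\R^d)$ \emph{admissible} if each $T_i$ depends only on $x_1,\dots,x_i$ and is $C^1$ in $x_i$, with $\partial_iT_i$ between two positive constants. Such a map is a bijection. For $\mu=e^{-W}\in\mathcal C_d$, successive one-dimensional changes of variables give
\begin{equation}\label{eq:K}
 \mathcal K(T):=\KL(T_\sharp p\|\mu)=\E_pW(T)-\sum_{i=1}^d\E_p\log\partial_iT_i+\E_p\log p .
\end{equation}

The \emph{Knothe--Rosenblatt map} $S$ of $\mu$ is defined recursively. The function $S_i(x_{<i},\cdot)$ is the increasing map from $\mathcal N(0,1)$ to the conditional law of $Y_i$ given $Y_{<i}=S_{<i}(x_{<i})$. Then $S_\sharp p=\mu$, so $\mathcal K(S)=0$. By (F2) and (F3), $S$ is admissible and
\begin{equation}\label{eq:a}
 a_i:=\partial_iS_i\in[\kappa^{-1/2},1].
\end{equation}

\section{Parametric Fokker--Planck equation on rotated coupling flows}\label{sec:param}

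\subsection{The pushforward maps}
Let $\mathsf h_0,\mathsf h_1,\dots$ be the orthonormal Hermite polynomials. Given $k\ge1$, fix functions $\varphi_0=1,\varphi_1,\dots,\varphi_k$ on $\R$ that are smooth, bounded together with their derivatives, orthonormal for $\mathcal N(0,1)$, and satisfy
\begin{equation}\label{eq:features}
 \sum_{j=1}^k\|\varphi_j-\mathsf h_j\|^2\le k^{-3}.
\end{equation}
For example, apply the Gram--Schmidt process to the powers of $A\tanh(s/A)$. The result converges to the Hermite polynomials as $A\to\infty$, so \eqref{eq:features} holds for some $A$ that depends only on $k$. For a multi-index $\alpha$, put $\mathsf h_\alpha(x)=\prod_j\mathsf h_{\alpha_j}(x_j)$ and $\varphi_\alpha(x)=\prod_j\varphi_{\alpha_j}(x_j)$.

Given $L\ge1$, cut $\{1,\dots,d\}$ into consecutive blocks of length $\ell=\lceil d/L\rceil$, the last one possibly shorter. Let $r(i)=\ell\lfloor(i-1)/\ell\rfloor$ be the number of indices before the block of $i$. There are at most $L$ blocks, and $i-1-r(i)\le\ell-1\le d/L$.

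\begin{definition}\label{def:flow}
Fix an orthogonal matrix $Q$. For finite $k$, let $\Theta$ be the set of $\theta=(\sigma,\beta)$ with $\sigma\in(0,\infty)^d$ and real coefficients $\beta_{i\alpha}$, and put
\[
 T_\theta(x)=Q\big(\sigma\odot x+b(x)\big),\qquad
 b_i(x)=\sum_{\alpha\in\mathbb N_0^{r(i)},\ |\alpha|\le k}\beta_{i\alpha}\,\varphi_\alpha(x).
\]
For $k=\infty$, let $\theta=(\sigma,b)$, where $b_i$ is any function in $L^2(p)$ of $x_1,\dots,x_{r(i)}$. In both cases put
\[
 \Theta^\circ=\big\{\theta\in\Theta:\ \sqrt{D/\Lambda}\le\sigma_i\le\sqrt{D/\lambda}\ \text{ for all }i\big\},\qquad
 \mathcal E_{k,L}(Q)=\inf_{\theta\in\Theta^\circ}\KL(\rho_\theta\|\rho_*).
\]
\end{definition}

For finite $k$ there are $m\le d+d\binom{d-1+k}{k}\le2d^{k+1}$ parameters. The map $T_\theta$ is inverted one block at a time, and $\rho_\theta(T_\theta(x))=p(x)/\prod_i\sigma_i$. The choice $\sigma_i=1$, $b=0$ gives $\rho_\theta=p$.

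The map $\theta\mapsto T_\theta$ is linear, and we use the same notation $T_\xi$ for tangent vectors $\xi$. Since $x_i$ is orthogonal to $b_i$, this map is an isometry:
\begin{equation}\label{eq:iso}
 \|T_\xi\|=|\xi|.
\end{equation}
For $k=\infty$ we mean $|(\sigma,b)|^2=|\sigma|^2+\|b\|^2$. By the formula for the density,
\begin{equation}\label{eq:H}
 H(\theta)=\E_pV(T_\theta)-D\sum_i\log\sigma_i+\text{const}.
\end{equation}
It follows from \eqref{eq:hess}, \eqref{eq:iso} and \eqref{eq:H} that $H$ is $\lambda$-strongly convex on $\Theta$, and that $\nabla H$ is $2\Lambda$-Lipschitz on $\Theta^\circ$. For finite $k$, $H$ is $C^2$ and its sublevel sets are compact subsets of $\Theta$. It therefore has a unique minimizer $\theta_*$, and $H(\theta_*)\le D\,\mathcal E_{k,L}(Q)$.

\subsection{The metric tensor}
In \cite{LLZZ} the metric is defined by $\xi\tp G(\theta)\xi=\int|\nabla\psi_\xi|^2\rho_\theta\,dy$, where
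\begin{equation}\label{eq:hodge}
 \nabla\cdot(\rho_\theta\nabla\psi_\xi)=\nabla\cdot\big(\rho_\theta\,T_\xi\circ T_\theta^{-1}\big).
\end{equation}
We understand \eqref{eq:hodge} in the weak sense in $H^1(\rho_\theta)$. Thus $\nabla\psi_\xi$ is the orthogonal projection of $T_\xi\circ T_\theta^{-1}$ on the gradient fields.

\begin{theorem}[Well-posedness]\label{thm:wp}
Let $k$ be finite. For every $\theta\in\Theta$, the density $\rho_\theta$ satisfies a Poincar\'e inequality, and \eqref{eq:hodge} has a solution that is unique up to a constant. The matrix $G$ is smooth on $\Theta$ and satisfies $0\prec G(\theta)\preceq I$. Under \eqref{eq:hess}, equation \eqref{eq:pfpe} has a unique global solution from every $\theta_0\in\Theta$.
\end{theorem}

\begin{proof}
The Jacobian of $T_\theta$ is $J_\theta=Q(\diag\sigma+\nabla b)$. The matrix $\nabla b$ is bounded and strictly lower triangular, so $J_\theta$ and $J_\theta^{-1}$ are bounded. Hence $T_\theta$ is bi-Lipschitz, and $\rho_\theta$ inherits a Poincar\'e inequality from $p$. For $u=\psi_\xi\circ T_\theta$, equation \eqref{eq:hodge} reads
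\begin{equation}\label{eq:weak}
 \E_p\big[J_\theta^{-\mathrm T}\nabla u\cdot J_\theta^{-\mathrm T}\nabla v\big]
 =\E_p\big[J_\theta^{-1}T_\xi\cdot\nabla v\big]\qquad\text{for all }v\in H^1(p).
\end{equation}
The Lax--Milgram theorem gives a unique solution in the fixed space $H^1(p)/\R$. The map $\theta\mapsto J_\theta^{-1}$ is smooth into $L^\infty$, so $u$ and $G$ depend smoothly on $\theta$. An orthogonal projection does not increase norms, so \eqref{eq:iso} gives $G\preceq I$.

Suppose that $\xi\tp G(\theta)\xi=0$, and let $\sigma'$ be the scale component of $\xi$. Put $w=J_\theta^{-1}T_\xi$. Forward substitution shows that
\[
 w_i=\frac{\sigma_i'}{\sigma_i}\,x_i+\omega_i(x_{<i}),
\]
with $\omega_i$ smooth and of at most linear growth. The right side of \eqref{eq:weak} vanishes for all $v$, so
\[
 0=x\cdot w-\nabla\cdot w=\sum_i\frac{\sigma_i'}{\sigma_i}(x_i^2-1)+\sum_ix_i\,\omega_i(x_{<i}).
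\]
The $2d$ terms on the right are orthogonal in $L^2(p)$. Thus $w=0$, and $\xi=0$ by \eqref{eq:iso}.

The vector field in \eqref{eq:pfpe} is therefore $C^1$. Along its solutions $H$ does not increase, so they remain in a compact subset of $\Theta$ and exist for all $t\ge0$.
\end{proof}

\section{Numerical methods}\label{sec:methods}

\subsection{The semi-implicit scheme}
Let $\mathcal F$ be a class of locally Lipschitz functions $\phi$, containing $0$, for which $\nabla\phi\circ T_\theta$ is defined and lies in $L^2(p)$ for all $\theta\in\Theta$. A class of ReLU networks is an example. The saddle point scheme of \cite[section 4.2]{LLZZ}, with dual class $\mathcal F$ and step $h>0$, is
\begin{equation}\label{eq:semi}
\begin{split}
 \theta_{j+1}&=\argmin_{\theta\in\Theta}\big\{\widehat W^2(\theta,\theta_j)+2hH(\theta)\big\},\\
 \widehat W^2(\theta,\theta')&=\sup_{\phi\in\mathcal F}\E_p\big[2\nabla\phi(T_{\theta'})\cdot(T_\theta-T_{\theta'})-|\nabla\phi(T_{\theta'})|^2\big].
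\end{split}
\end{equation}
For our flows, $\widehat W^2(\cdot,\theta')$ is a supremum of affine functions. By \eqref{eq:iso} it satisfies
\begin{equation}\label{eq:What}
 0\le\widehat W^2(\theta,\theta')\le|\theta-\theta'|^2 .
\end{equation}
For finite $k$, each step of \eqref{eq:semi} is thus a strongly convex problem with a unique solution.

\subsection{A sampled forward Euler scheme}
To bound the total cost we avoid the inner maximization. We use the relaxed metric $\widehat G=\E_p[\partial_\theta T_\theta\tp\partial_\theta T_\theta]$ of \cite{PWGF}, which by \eqref{eq:iso} is the identity. We work in normalized units, and put $F_\theta(x)=Q\tp\nabla V(T_\theta(x))$. Then
\[
 \partial_{\sigma_i}H=\E_p[F_{\theta,i}\,x_i]-\frac1{\sigma_i},\qquad
 \partial_{\beta_{i\alpha}}H=\E_p[F_{\theta,i}\,\varphi_\alpha].
\]
For $k=\infty$, the gradient with respect to $b_i$ is the function $\E_p[F_{\theta,i}\mid x_{\le r(i)}]$.

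\begin{algorithm}\label{alg}
Draw $Q$ from the Haar measure. Start from $\theta_0$ with $\sigma_i=1$ and $b=0$, and put $h=1/(2\kappa)$. For $j=0,\dots,N-1$, set
\[
 \theta_{j+1}=\mathrm{Proj}_{\Theta^\circ}(\theta_j-h\,\widehat g_j).
\]
The projection clips each $\sigma_i$ to $[\kappa^{-1/2},1]$. The estimate $\widehat g_j$ of $\nabla H(\theta_j)$ is formed from fresh independent samples of $p$, in one of two ways.
\begin{enumerate}
\item[(A)] \emph{Fixed features} ($k$ finite). Replace each expectation in $\nabla H(\theta_j)$ by an average over $R$ samples.
\item[(B)] \emph{Gradient features} ($k=\infty$). Replace $\E_p[F_{\theta_j,i}\,x_i]$ by an average over $R'$ samples. Draw and store $R$ more samples $\xi^1,\dots,\xi^R$, and replace $\E_p[F_{\theta_j,i}\mid x_{\le r(i)}]$ by the function
\[
 x\mapsto\frac1R\sum_{s=1}^RF_{\theta_j,i}\big(x_{\le r(i)},\,\xi^s_{>r(i)}\big).
\]
\end{enumerate}
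\end{algorithm}

In variant (A) the trained flow no longer refers to $V$. In variant (B) the stored samples act as frozen weights. The trained flow is a deterministic network that calls $\nabla V$, and it still has the exact inverse and density of section \ref{sec:param}.

\section{Asymptotic properties and error estimates}\label{sec:analysis}

\subsection{The approximation error}
The quantity $\mathcal E_{k,L}(Q)$ takes the place of $\delta_0$ in all our estimates.

\begin{theorem}[Approximation error]\label{thm:approx}
Assume \eqref{eq:hess}, and let $Q$ be Haar distributed. For all $d,L\ge1$ and $1\le k\le\infty$,
\[
 \E_Q\,\mathcal E_{k,L}(Q)\le\frac{2\kappa d}{k}+\frac{\kappa^2d\log(eL)}{2L}+53\,\kappa^3\log(ed).
\]
If $L\ge d$, the second term can be omitted.
\end{theorem}

The proof uses three lemmas. The first two hold in any system of coordinates. In them, $S$ is the Knothe--Rosenblatt map of a density $\mu=e^{-W}\in\mathcal C_d$, and $\mathcal K$ and $a_i$ are as in \eqref{eq:K} and \eqref{eq:a}.

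\begin{lemma}[Hermite spectrum]\label{lem:spectrum}
If $S=\sum_\alpha\widehat S_\alpha\mathsf h_\alpha$ with $\widehat S_\alpha\in\R^d$, then $\sum_\alpha|\alpha|\,|\widehat S_\alpha|^2\le d$.
\end{lemma}

\begin{proof}
Let $P_tf(x)=\E f(e^{-t}x+\sqrt{1-e^{-2t}}\,X')$, with $X'\sim p$, be the Ornstein--Uhlenbeck semigroup. The map $P_tS$ is admissible, with $\partial_i(P_tS)_i=e^{-t}P_ta_i$. Jensen's inequality, applied to the convex functions $W-\frac12|\cdot|^2$ and $-\log$, gives
\[
 W(P_tS)\le P_t(W\circ S)-\tfrac12\big(P_t|S|^2-|P_tS|^2\big),\qquad
 -\log(e^{-t}P_ta_i)\le t-P_t\log a_i .
\]
We insert these bounds in \eqref{eq:K} and use that $P_t$ preserves $p$. Since $\mathcal K(S)=0$,
\[
 0\le\mathcal K(P_tS)\le td-\frac12\sum_\alpha\big(1-e^{-2|\alpha|t}\big)|\widehat S_\alpha|^2 .
\]
Divide by $t$, let $t\to0$, and apply Fatou's lemma.
\end{proof}

\begin{lemma}[Reduction to conditional variances and means]\label{lem:reduce}
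Put $c_i=\E_p[S_i\mid x_{<i}]$ and $\bar c_i=\E_p[S_i\mid x_{\le r(i)}]$. There is a map $T=\sigma\odot x+b$ as in Definition \ref{def:flow}, with $Q=I$ and $\sigma_i\in[\kappa^{-1/2},1]$, such that
\[
 \mathcal K(T)\le\frac{2\kappa d}{k}+\frac\kappa2\sum_i\|c_i-\bar c_i\|^2+\kappa\sum_i\Var_p(a_i).
\]
\end{lemma}

\begin{proof}
Take $\sigma_i=\E_pa_i$. Let $b_i$ be the orthogonal projection of $\bar c_i$ on the space of shifts allowed by Definition \ref{def:flow}.

The map $S+t(T-S)$ is admissible for $t\in[0,1]$ and for small negative $t$. So the function $\varkappa(t)=\mathcal K(S+t(T-S))$ is nonnegative there and vanishes at $0$. By \eqref{eq:K} it is $C^2$, and hence $\varkappa'(0)=0$. For $t\in[0,1]$ the diagonal derivatives are at least $\kappa^{-1/2}$, which gives
\[
 \varkappa''(t)\le\kappa\|T-S\|^2+\kappa\sum_i\|\sigma_i-a_i\|^2 .
\]
Therefore
\begin{equation}\label{eq:taylor}
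 \mathcal K(T)\le\frac\kappa2\|T-S\|^2+\frac\kappa2\sum_i\Var_p(a_i).
\end{equation}
Now decompose
\[
 S_i-T_i=(S_i-c_i-\sigma_ix_i)+(c_i-\bar c_i)+(\bar c_i-b_i).
\]
The three terms are orthogonal. The first has mean zero in $x_i$, and its derivative in $x_i$ is $a_i-\sigma_i$. By the Gaussian Poincar\'e inequality in $x_i$, its squared norm is at most $\Var_p(a_i)$. It remains to prove that
\begin{equation}\label{eq:trunc}
 \sum_i\|\bar c_i-b_i\|^2\le\frac{4d}k .
\end{equation}

This is trivial for $k=\infty$. For finite $k$, let $f_i$ be the part of $\bar c_i$ of Hermite degree at most $k$. The Hermite expansion of $\bar c_i$ consists of some of the terms of that of $S_i$. So Lemma \ref{lem:spectrum} gives $\sum_i\|\bar c_i-f_i\|^2\le d/k$, and (F1) gives $\Var_pf_i\le\Var_pS_i\le1$.

Let $\tilde f_i$ be obtained from $f_i$ by replacing each $\mathsf h_\alpha$ with $\varphi_\alpha$. It is an allowed shift. Group the terms of $f_i-\tilde f_i$ by the support of $\alpha$. Different groups are orthogonal, because $\mathsf h_j$ and $\varphi_j$ have mean zero for $j\ge1$. The constant terms cancel.

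On the span of $\mathsf h_1,\dots,\mathsf h_k$, the isometry $\mathsf h_j\mapsto\varphi_j$ differs from the inclusion by at most $k^{-3/2}$ in operator norm, by \eqref{eq:features}. By telescoping, their tensor powers of order at most $k$ differ by at most $k^{-1/2}$. Hence $\|f_i-\tilde f_i\|^2\le k^{-1}\Var_pf_i\le1/k$. Finally,
\[
 \|\bar c_i-b_i\|^2\le2\|\bar c_i-f_i\|^2+2\|f_i-\tilde f_i\|^2,
\]
and summing over $i$ gives \eqref{eq:trunc}.
\end{proof}

The third lemma is a central limit theorem. For $Y\sim\mu\in\mathcal C_n$ and a unit vector $u$, let $a(\mu,u;\cdot)$ be the derivative of the increasing map from $\mathcal N(0,1)$ to the law of $u\cdot Y$. Put $\tau(\mu)^2=\E|Y-\E Y|^2$. For $g\sim\mathcal N(0,I_n)$ put $\chi_n=\E|g|$. By (F1), $\tau(\mu)^2\le n$ and $\chi_n^2\ge n-1$.

\begin{lemma}[Random marginals]\label{lem:clt}
Let $\mu\in\mathcal C_n$ with $n\ge3$. If $u$ is uniform on the unit sphere and $x\sim\mathcal N(0,1)$ is independent of $u$, then
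\[
 \E\Big(a(\mu,u;x)-\frac{\tau(\mu)}{\chi_n}\Big)^2\le\frac{36\kappa^2}{n}.
\]
\end{lemma}

\begin{proof}
We may assume $\E Y=0$, and we write $\tau=\tau(\mu)$. For $g\neq0$ let $f_g$ be the density of $g\cdot Y$. Take $g\sim\mathcal N(0,I_n)$, and put $\bar f=\E_gf_g$ and $\gamma=\mathcal N(0,\tau^2)$. Then
\begin{equation}\label{eq:split}
 \E_g\KL(f_g\|\gamma)=\E_g\KL(f_g\|\bar f)+\KL(\bar f\|\gamma).
\end{equation}
We bound the two terms on the right from above, and then the left side from below.

\emph{Step 1: dependence on the direction.} Define
\[
 \mathcal I(g)=\int\frac{|\nabla_gf_g(t)|^2}{f_g(t)}\,dt .
\]
By scaling, $\mathcal I(g)=|g|^{-2}\mathcal I(g/|g|)$. Let $|g|=1$, write $f_g=e^{-w}$, and put $M(t)=\E[Y\mid g\cdot Y=t]$. For test functions $\phi$ we have $\nabla_g\E\phi(g\cdot Y)=\E[Y\phi'(g\cdot Y)]$. Therefore
\[
 \nabla_gf_g=-(f_gM)'=f_g\,(w'M-M').
\]
Integration by parts gives $\int w'^2|M|^2f_g=\int(w''|M|^2+2w'M\cdot M')f_g$, and so
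\[
 \mathcal I(g)=\int\big(|M'|^2+w''|M|^2\big)f_g\,dt .
\]
Here $|M'|^2\le\kappa$ by Lemma \ref{lem:cond}, and $w''\le\kappa$ by (F2). The function $M$ has mean zero, so $\int|M|^2f_g\le\kappa$ by (F1). Thus $\mathcal I(g)\le2\kappa^2|g|^{-2}$ for all $g\ne0$.

For almost every $t$, the function $g\mapsto\sqrt{f_g(t)}$ lies in the Gaussian Sobolev space. Indeed, it is $C^1$ away from the origin, hence on almost every line, and both it and its gradient are square integrable. The Gaussian logarithmic Sobolev inequality in $g$ now gives
\begin{equation}\label{eq:step1}
 \E_g\KL(f_g\|\bar f)=\int\Ent_g\big(f_g(t)\big)\,dt\le\frac12\,\E_g\mathcal I(g)\le\kappa^2\,\E|g|^{-2}=\frac{\kappa^2}{n-2}.
\end{equation}

\emph{Step 2: the averaged marginal.} The density $\bar f$ is the mixture over $Y$ of the laws $\mathcal N(0,|Y|^2)$. By convexity of relative entropy,
\[
 \KL(\bar f\|\gamma)\le\frac12\,\E\Big[\frac{|Y|^2}{\tau^2}-1-\log\frac{|Y|^2}{\tau^2}\Big]=\log\tau-\E\log|Y| .
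\]
The moment $\E|Y|^{-2}$ is finite because $n\ge3$. For $0<s\le2$, apply (F1) to $|y|^{s/2}$:
\[
 \frac{d}{ds}\Big(\frac1s\log\E|Y|^s\Big)=\frac{\Ent_\mu(|y|^s)}{s^2\,\E|Y|^s}\le\frac{\E|Y|^{s-2}}{2\,\E|Y|^s}\le\frac12\,\E|Y|^{-2}.
\]
The last step holds because $|Y|^s$ and $|Y|^{-2}$ are negatively correlated. Integrating over $s$ gives $\log\tau-\E\log|Y|\le\E|Y|^{-2}$.

Next, $\nabla\cdot(y/|y|^2)=(n-2)|y|^{-2}$. Integration by parts and (F4) give
\[
 (n-2)\,\E|Y|^{-2}=\E\frac{\nabla W(Y)\cdot Y}{|Y|^2}\le\big(\kappa n\,\E|Y|^{-2}\big)^{1/2}.
\]
Hence $\KL(\bar f\|\gamma)\le\kappa n/(n-2)^2$. With \eqref{eq:split}, \eqref{eq:step1} and $n-2\ge n/3$, we obtain
\begin{equation}\label{eq:entclt}
 \E_g\KL(f_g\|\gamma)\le\frac{12\kappa^2}n .
\end{equation}

\emph{Step 3: the derivative of the transport map.} Let $\Psi(v)=v-1-\log v$, and let $U$ be the increasing map from $\mathcal N(0,1)$ to $f_g$. A change of variables and the identity $\E[xU(x)]=\E U'(x)$ give
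\begin{equation}\label{eq:tal}
 \KL(f_g\|\gamma)=\frac12\,\E_x\Big(\frac{U(x)}\tau-x\Big)^2+\E_x\Psi\Big(\frac{U'(x)}\tau\Big).
\end{equation}
We have $U'=|g|\,a$, where $a=a(\mu,u;x)$ and $u=g/|g|$ is independent of $|g|$. Put $s=\tau/\chi_n$. Averaging over $|g|$ with Jensen's inequality, we get $\E\Psi(a/s)\le12\kappa^2/n$ from \eqref{eq:entclt} and \eqref{eq:tal}.

For all $v>0$, $\Psi(v)\ge(v-1)^2/(2\max\{1,v\})$. Since $a\le1$ and $s^2\le n/(n-1)\le3/2$,
\[
 \Psi(a/s)\ge\frac{(a-s)^2}{2s\max\{s,a\}}\ge\frac{(a-s)^2}3 .
\]
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
We use normalized units, so that $\rho_*\in\mathcal C_d$. Let $q_1,\dots,q_d$ be the columns of $Q$, and let $S$ be the Knothe--Rosenblatt map of the rotated density $\rho_*(Q\,\cdot)$. Relative entropy is invariant under rotations. So Lemma \ref{lem:reduce} bounds $\mathcal E_{k,L}(Q)$, and we only have to average its two sums over $Q$.

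Let $X\sim p$ be independent of $Q$, and put $Y=QS(X)$. Given $Q$, the law of $Y$ is $\rho_*$. Let $E_j=\operatorname{span}\{q_1,\dots,q_j\}$, and let $Z_j$ be the projection of $Y$ on $E_j$. The maps $S_1,\dots,S_j$ depend only on the marginal of $\rho_*$ in the directions $q_1,\dots,q_j$. Hence $Z_j$ is a function of $q_{\le j}$ and $X_{\le j}$. For fixed $Q$, it generates the same $\sigma$-field as $X_{\le j}$.

Fix $i$ and put $n=d-i+1$. Given $q_{<i}$, the variables $X_{<i}$, $q_i$ and $X_i$ are independent, and $q_i$ is uniform on the unit sphere of the $n$-dimensional space $E_{i-1}^\perp$.

\emph{Conditional variances.} Let $\mu_z\in\mathcal C_n$ be the conditional law of $Y-Z_{i-1}$ given $q_{<i}$ and $Z_{i-1}=z$. By the construction of $S$,
\[
 a_i(X)=a(\mu_{Z_{i-1}},q_i;X_i).
\]
Suppose $n\ge3$, and put $s(z)=\tau(\mu_z)/\chi_n$. Lemma \ref{lem:clt}, applied given $q_{<i}$ and $X_{<i}$, yields
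\[
 \E\big(a_i(X)-s(Z_{i-1})\big)^2\le\frac{36\kappa^2}n .
\]
By Lemma \ref{lem:cond}, $|\nabla s|^2\le\kappa/\chi_n^2\le3\kappa/(2n)$. Put $\bar s=\E[s(Z_{i-1})\mid q_{<i}]$. The Poincar\'e inequality for the marginal of $\rho_*$ on $E_{i-1}$ gives
\[
 \E\big(s(Z_{i-1})-\bar s\big)^2\le\frac{3\kappa}{2n}.
\]
Since $\bar s$ depends only on $Q$,
\[
 \E_Q\Var_p(a_i)\le\E\big(a_i(X)-\bar s\big)^2\le\big(6+\sqrt{3/2}\big)^2\,\frac{\kappa^2}n\le\frac{53\kappa^2}n .
\]
For $n\le2$ the final bound follows from $0\le a_i\le1$. Summing over $i$ gives
\begin{equation}\label{eq:sumvar}
 \E_Q\sum_i\Var_p(a_i)\le53\,\kappa^2\log(ed).
\end{equation}

\emph{Conditional means.} Let $M_j=\E[Y\mid Q,X_{\le j}]$. This is the mean of $\rho_*$ conditioned on its projection on $E_j$, so it depends only on $q_{\le j}$ and $X_{\le j}$.

Given $Q$ and $X_{<j}$, the vector $M_j$ is a function of $q_j\cdot Y$. This function is $\sqrt\kappa$-Lipschitz by Lemma \ref{lem:cond}. By (F1) and (F2), $\E|M_j-M_{j-1}|^2\le\kappa$.

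Now $c_i-\bar c_i=q_i\cdot(M_{i-1}-M_{r(i)})$, and the difference in parentheses is a function of $q_{<i}$ and $X_{<i}$. We average over $q_i$ and use the orthogonality of martingale increments:
\[
 \E_Q\|c_i-\bar c_i\|^2\le\frac{\E|M_{i-1}-M_{r(i)}|^2}{n}\le\frac{\kappa(\ell-1)}n\le\frac{\kappa d}{Ln}.
\]
Also $\|c_i-\bar c_i\|^2\le\Var_pS_i\le1$. Hence
\begin{equation}\label{eq:summean}
 \E_Q\sum_i\|c_i-\bar c_i\|^2\le\int_0^d\min\Big\{1,\frac{\kappa d}{Lt}\Big\}\,dt\le\frac{\kappa d}L\log(eL).
\end{equation}
If $L\ge d$, then $\ell=1$ and the sum vanishes. Inserting \eqref{eq:sumvar} and \eqref{eq:summean} in Lemma \ref{lem:reduce} proves the theorem.
\end{proof}

For $0<\eps\le1$ we fix
\begin{equation}\label{eq:choice}
 k_\eps=\lceil4\kappa/\eps\rceil,\qquad
 L_\eps=\min\{L\ge1:\ \kappa^2\log(eL)\le\eps L\}=O\big(\kappa^2\eps^{-1}\log(2\kappa/\eps)\big).
\end{equation}
Then, for $k_\eps\le k\le\infty$,
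\begin{equation}\label{eq:floor}
 \E_Q\,\mathcal E_{k,L_\eps}(Q)\le\eps d+53\,\kappa^3\log(ed).
\end{equation}

\begin{remark}[Convex potentials]
For approximation, a moment bound can replace strong convexity. Suppose $0\preceq\nabla^2V\preceq\Lambda I$ and $\int|y|^2\rho_*\,dy\le sd$. Let $\tilde\rho_*\propto e^{-\eps|y|^2/(2s)}\rho_*$. Jensen's inequality for the normalizing constant gives $\tilde\rho_*\le e^{\eps d/2}\rho_*$. Hence $\KL(\rho_\theta\|\rho_*)\le\KL(\rho_\theta\|\tilde\rho_*)+\eps d/2$, and Theorem \ref{thm:approx} applies to $\tilde\rho_*$ with $\kappa=1+\Lambda s/(\eps D)$.
\end{remark}

\subsection{Asymptotic convergence}

\begin{theorem}[Asymptotic convergence]\label{thm:conv}
Assume \eqref{eq:hess}, and let $k$ be finite. For every $L$, $Q$ and $\theta_0\in\Theta$, the global solution of \eqref{eq:pfpe} given by Theorem \ref{thm:wp} satisfies
\[
 \KL(\rho_{\theta_t}\|\rho_*)\le\mathcal E_{k,L}(Q)+e^{-2\lambda t}\,\KL(\rho_{\theta_0}\|\rho_*).
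\]
If $\rho_t$ solves \eqref{eq:fpe} with $\rho_0=\rho_{\theta_0}$, then
\[
 W_2(\rho_{\theta_t},\rho_t)\le\sqrt{2D/\lambda}\,\Big(\sqrt{\mathcal E_{k,L}(Q)}+2e^{-\lambda t}\sqrt{\KL(\rho_0\|\rho_*)}\Big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:wp}, $G^{-1}\succeq I$. By strong convexity, $|\nabla H|^2\ge2\lambda(H-H(\theta_*))$. Thus
\[
 \frac d{dt}H(\theta_t)=-\nabla H\tp G^{-1}\nabla H\le-2\lambda\big(H(\theta_t)-H(\theta_*)\big).
\]
Gronwall's inequality and $0\le H(\theta_*)\le D\,\mathcal E_{k,L}(Q)$ give the first estimate.

The logarithmic Sobolev inequality gives $\KL(\rho_t\|\rho_*)\le e^{-2\lambda t}\KL(\rho_0\|\rho_*)$. For the second estimate, apply Talagrand's inequality to both $\rho_{\theta_t}$ and $\rho_t$, and use the triangle inequality through $\rho_*$.
\end{proof}

The estimate \eqref{eq:old} is proved in \cite{LLZZ} for bounded perturbations of strongly convex potentials. When the Hessians are bounded, our result extends to them.

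\begin{corollary}\label{cor:pert}
Let $V=V_0+V_1$, where $V_0$ satisfies \eqref{eq:hess} and $V_1\in C^2$ is bounded, with $-\Lambda_1I\preceq\nabla^2V_1\preceq\Lambda_1I$. Let $k$ be finite, and let $\mathcal E^0$ be the quantity $\mathcal E_{k,L}(Q)$ for $V_0$. Then \eqref{eq:pfpe} has a unique global solution from every $\theta_0\in\Theta$, and
\[
 \KL(\rho_{\theta_t}\|\rho_*)\le\mathcal E^0+\Big(1+\frac{2\Lambda_1}\lambda\Big)\frac{\osc V_1}D+e^{-\lambda t}\,\KL(\rho_{\theta_0}\|\rho_*).
\]
\end{corollary}

\begin{proof}
Let $H_0$ be the functional for $V_0$. Then $|H-H_0|\le\osc V_1$. So $H$ is $C^2$ with compact sublevel sets, and global existence follows as in Theorem \ref{thm:wp}.

Taylor's formula gives $|\nabla V_1|^2\le2\Lambda_1\osc V_1$. By \eqref{eq:iso}, the same bound holds for $|\nabla H-\nabla H_0|^2$. Therefore
\[
 -\frac d{dt}H\ge|\nabla H|^2\ge\frac12|\nabla H_0|^2-2\Lambda_1\osc V_1
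 \ge\lambda\big(H-\osc V_1-D\mathcal E^0\big)-2\Lambda_1\osc V_1 .
\]
Gronwall's inequality completes the proof.
\end{proof}

\subsection{Error estimates for the discrete schemes}

\begin{theorem}[Semi-implicit scheme]\label{thm:semi}
Assume \eqref{eq:hess}, and let $k$ be finite. For every $h>0$ and every dual class $\mathcal F$ as in section \ref{sec:methods}, the exact iterates of \eqref{eq:semi} satisfy
\[
 \KL(\rho_{\theta_j}\|\rho_*)\le\mathcal E_{k,L}(Q)+(1+\lambda h)^{-j}\,\KL(\rho_{\theta_0}\|\rho_*).
\]
\end{theorem}

\begin{proof}
Compare $\theta_{j+1}$ with $\theta_j+s(\theta_*-\theta_j)$, where $s=\lambda h/(1+\lambda h)$. By \eqref{eq:What} and strong convexity,
\[
 H(\theta_{j+1})\le(1-s)H(\theta_j)+sH(\theta_*)+\Big(\frac{s^2}{2h}-\frac{\lambda s(1-s)}2\Big)|\theta_j-\theta_*|^2 .
\]
The last coefficient is zero, and the claim follows by induction.
\end{proof}

We now count the cost of Algorithm \ref{alg}. Real arithmetic operations, square roots, Gaussian draws and evaluations of the functions $\varphi_j$ have unit cost. The number $\kappa$ is assumed known.

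\begin{theorem}[Cost of training]\label{thm:cost}
Assume \eqref{eq:hess} in normalized units, and assume $|\nabla V(0)|^2\le d$. Let $0<\eps\le1$, $L=L_\eps$ and $N=\lceil4\kappa\log(\kappa^2/\eps)\rceil$. For suitable batch sizes, both variants of Algorithm \ref{alg} satisfy
\[
 \E\,\KL(\rho_{\theta_N}\|\rho_*)\le4\eps d+106\,\kappa^3\log(ed),
\]
where the expectation is over $Q$ and the samples. The costs are as follows.
\begin{enumerate}
\item[(A)] With $k=k_\eps$, training takes at most $C(\kappa,\eps)\,d^{3k+1}$ operations and calls to $\nabla V$.
\item[(B)] With $k=\infty$, training, evaluating $T_{\theta_N}$ and evaluating $\rho_{\theta_N}$ each take at most $B=\exp(C\kappa\log^2(2\kappa/\eps))$ calls to $\nabla V$. Apart from drawing $Q$, they take $O(Bd^2)$ other operations.
\end{enumerate}
\end{theorem}

We first record the effect of one inexact step.

\begin{lemma}\label{lem:step}
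In normalized units, let $\theta\in\Theta^\circ$, $h=1/(2\kappa)$ and $\theta^+=\mathrm{Proj}_{\Theta^\circ}\big(\theta-h(\nabla H(\theta)+\zeta)\big)$. Then
\[
 H(\theta^+)\le(1-h)H(\theta)+h\,\mathcal E_{k,L}(Q)+\frac h2|\zeta|^2 .
\]
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:cost}]
The map $\nabla V-\mathrm{Id}$ is $(\kappa-1)$-Lipschitz. So the logarithmic Sobolev inequality gives
\[
 H(\theta_0)\le\tfrac12\,\E_p|\nabla V(x)-x|^2\le d+(\kappa-1)^2d\le\kappa^2d .
\]
The minimizer of $V$ has norm at most $\sqrt d$, so $\int|y|^2\rho_*\,dy\le4d$ by (F4). Talagrand's inequality, \eqref{eq:iso} and (F4) then give, for all $\theta$,
\begin{equation}\label{eq:moments}
 |\theta|^2\le4H(\theta)+8d,\qquad \|F_\theta\|^2\le4\kappa^2H(\theta)+2\kappa d\le4\kappa^2\big(d+H(\theta)\big).
\end{equation}

Let $\zeta_j=\widehat g_j-\nabla H(\theta_j)$. We will choose the batch sizes so that
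\begin{equation}\label{eq:noise}
 \E\big[|\zeta_j|^2\mid Q,\theta_j\big]\le\eps\big(d+H(\theta_j)\big)\qquad(j<N).
\end{equation}
Assume this, and put $\bar H_j=\E[H(\theta_j)\mid Q]$. Lemma \ref{lem:step} gives
\[
 \bar H_{j+1}\le(1-h/2)\bar H_j+h\big(\mathcal E_{k,L}(Q)+\eps d/2\big).
\]
Hence
\[
 \bar H_N\le e^{-N/(4\kappa)}\kappa^2d+2\mathcal E_{k,L}(Q)+\eps d\le2\mathcal E_{k,L}(Q)+2\eps d,
\]
and \eqref{eq:floor} gives the error bound. It remains to verify \eqref{eq:noise} and count the operations.

\emph{Variant (A).} Let $\Gamma(x)=|x|^2+\sum_{|\alpha|\le k}\varphi_\alpha(x)^2$. The features are bounded, so $\Gamma(x)\le|x|^2+C(k)d^k$. The random part of the estimate from one sample has squared norm at most $|F_\theta(x)|^2\Gamma(x)$. By the Cauchy--Schwarz inequality, $|T_\theta(x)|^2\le|\theta|^2\Gamma(x)$, and so
\[
 |F_\theta(x)|^2\le2d+2\kappa^2|\theta|^2\Gamma(x).
\]
With \eqref{eq:moments}, the left side of \eqref{eq:noise} is at most $C(k)\kappa^2d^{2k}(d+H(\theta_j))/R$. So $R=\lceil C(k)\kappa^2d^{2k}/\eps\rceil$ suffices. Each sample costs one call to $\nabla V$ and $O(kd^{k+1})$ operations, and drawing $Q$ costs $O(d^3)$.

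\emph{Variant (B).} Write $F=F_{\theta_j}$. The estimate of the gradient in $b$ is unbiased as an element of $L^2(p)$. Its mean squared error is
\[
 \frac1R\sum_i\E_p\Var\big(F_i\mid x_{\le r(i)}\big)\le\frac{\|F\|^2}R .
\]
By \eqref{eq:moments}, this is at most half the right side of \eqref{eq:noise} if $R=\lceil8\kappa^2/\eps\rceil$.

As a function of $x$, this estimate has at most $L$ blocks, each with Lipschitz constant at most $\kappa\Lip(T_{\theta_j})$. Let $b^{(j)}$ be the shift at step $j$. Since $\Lip(T_{\theta_j})\le1+\Lip(b^{(j)})$ and $h\kappa=1/2$,
\[
 1+\Lip(b^{(j+1)})\le\big(1+\tfrac12\sqrt L\big)\big(1+\Lip(b^{(j)})\big).
\]
Thus $\Lip(T_{\theta_j})^2\le(3L)^N$ for $j\le N$. For a Lipschitz function $f$, Gaussian integration by parts gives
\[
 \E_p[x_i^2f^2]=\|f\|^2+2\E_p[x_if\partial_if],\qquad\text{hence}\qquad \E_p[x_i^2f^2]\le2\|f\|^2+4\|\partial_if\|^2 .
\]
The mean squared error of the gradient in $\sigma$ is therefore at most
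\[
 \frac{2\|F\|^2+4d\kappa^2(3L)^N}{R'}\le\frac{12\kappa^2(3L)^N\big(d+H(\theta_j)\big)}{R'} .
\]
So \eqref{eq:noise} holds with $R'=\lceil24\kappa^2(3L)^N/\eps\rceil$.

Let $n_j$ be the number of calls to $\nabla V$ needed to evaluate $b^{(j)}$ at one point. To evaluate $b^{(j+1)}$ we evaluate $b^{(j)}$ once and $F_{\theta_j}$ at most $LR$ times. Thus $n_0=0$ and $n_{j+1}+1\le(1+LR)(n_j+1)$. Evaluating $T_{\theta_N}$ takes at most $(1+LR)^N$ calls. Inverting it, and so evaluating the density, takes at most $L$ times as many. Training takes at most $NR'(1+LR)^N$ calls. All three numbers are at most $\exp(C\kappa\log^2(2\kappa/\eps))$. Each call is accompanied by two products with $Q$ or $Q\tp$.
\end{proof}

\section{Two lower bounds}\label{sec:limits}

\subsection{The rotation is needed}
Let $\rho_*=\mu^{\otimes d}$, where $\mu\in\mathcal C_1$ is not Gaussian, and take $Q=I$. Under $\rho_\theta$, the conditional law of $y_i$ given $y_{<i}$ is Gaussian. By the chain rule for relative entropy,
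\[
 \KL(\rho_\theta\|\rho_*)\ge d\,\min_{b\in\R,\ \sigma>0}\KL\big(\mathcal N(b,\sigma^2)\|\mu\big)
\]
for all $k$, $L$ and $\theta$. The minimum is attained, so it is positive. The same bound holds for every Gaussian approximation of $\rho_*$. The coordinates in which this target is simplest are thus bad ones for the flow, while random coordinates are good.

\subsection{The exponent of the dimension must grow}
Let $\mathcal P_d$ be the set of densities $e^{-W}$ on $\R^d$ with $W\in C^2$ and $\frac12I\preceq\nabla^2W\preceq2I$. We use the following result from a recent preprint \cite[Theorem 4]{Baliga}. Nothing else in this paper depends on it.

\begin{quote}
There are $c,m_0>0$ such that the following holds for all large $d$ and all $m_0\le m\le d$. Any estimator $\widehat\mu$ based on independent samples of $\mu$, with $\E W_2^2(\widehat\mu,\mu)\le d/m^3$ for every $\mu\in\mathcal P_d$, needs at least $(1+d/m)^{cm}$ samples.
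\end{quote}

\begin{proposition}\label{prop:lower}
For every small enough $\eps>0$ and all $d\ge d_0(\eps)$, the following holds. Suppose that $\nu_1,\dots,\nu_M$ are probability measures with $\min_j\KL(\nu_j\|\mu)\le\eps d$ for every $\mu\in\mathcal P_d$. Then $\log M\ge d^{\,c\eps^{-1/3}}$.
\end{proposition}

So a model that does not refer to $V$ after training needs at least that many bits, whatever its architecture.

\begin{proof}
Put $r=2\sqrt{\eps d}$. By Talagrand's inequality, each $\mu\in\mathcal P_d$ is within $W_2$-distance $r$ of some $\nu_j$. Discard the $\nu_j$ that are not used, and replace each remaining one by some $\mu_j\in\mathcal P_d$ within distance $r$ of it. Then each $\mu\in\mathcal P_d$ is within $2r$ of some $\mu_j$.

For each pair $j,l$, choose a $1$-Lipschitz function $f_{jl}$ that attains $W_1(\mu_j,\mu_l)$. Draw $N=\lceil\log(2M^2)\rceil$ samples of $\mu$, and let $\Delta$ be the largest error of the empirical means of the $f_{jl}$. Gaussian concentration and a union bound give $\E\Delta^2\le C$. Let $\widehat\mu$ be the $\mu_j$ whose integrals of these functions are closest to the empirical means in the maximum norm. The triangle inequality gives $W_1(\widehat\mu,\mu)\le6r+2\Delta$.

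On $\mathcal P_d$ we have $W_2\le2W_1+C$. To see this, condition an optimal $W_1$-coupling on the event that the two points are within $2W_1$ of each other. This event has probability at least $1/2$. The conditioned marginals therefore have relative entropy at most $\log2$ with respect to the original ones, and Talagrand's inequality applies.

It follows that $\E W_2^2(\widehat\mu,\mu)\le C_1\eps d$ once $\eps d\ge1$. The quoted theorem, with $m=(C_1\eps)^{-1/3}$, gives $N\ge d^{cm/2}$ for large $d$. This proves the claim after a change of $c$.
\end{proof}

\section{Discussion}
For strongly convex potentials with bounded Hessian, we have given a normalizing flow on which the neural parametric Fokker--Planck equation is well posed and has an explicit error floor. For fixed $\kappa$, the floor per coordinate can be made arbitrarily small in high dimension, with a depth that does not grow with $d$ and a polynomial number of parameters. The approximation theorem is also a statement about log-concave measures. In random coordinates, and up to a relative entropy of order $\kappa^3\log(ed)$, a density of the class \eqref{eq:hess} is a nonlinear autoregression with independent Gaussian innovations.

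Several questions remain. The most important concerns the transient. Theorem \ref{thm:approx} applies to $\rho_t$ whenever $-\log\rho_t$ satisfies bounds like \eqref{eq:hess}, but we have not shown that \eqref{eq:pfpe} follows the approximating curve. Our cost estimate is for the relaxed metric, and we have not bounded the cost of computing $G$. The constants grow quickly with $\kappa$ and $1/\eps$, and we make no claim about practical efficiency. Finally, for fixed features the best exponent of $d$ lies between multiples of $\eps^{-1/3}$ and $\eps^{-1}$. The rates in \cite{Baliga} suggest $\eps^{-1/2}$, which would follow here if $1/k$ could be improved to $1/k^2$ in Theorem \ref{thm:approx}.

\appendix
\section{Proofs of Lemmas \ref{lem:cond} and \ref{lem:step}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
The case in which $E$ is the whole space is trivial. Otherwise write $Y=Z+Y'$, and let a subscript $z$ denote conditioning on $Z=z$. For $f$ of polynomial growth,
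\[
 \partial_v\E_zf(Y')=-\Cov_z\big(f(Y'),\partial_vW\big).
\]
The potential $\overline W$ of the marginal on $E$ satisfies $\partial_v^2\overline W=\E_z\partial_v^2W-\Var_z(\partial_vW)$. The left side is at least $1$ by (F2), so $\Var_z(\partial_vW)\le\kappa-1$. The Cauchy--Schwarz and Poincar\'e inequalities then give
\begin{equation}\label{eq:response}
 |\partial_v\E_zf(Y')|^2\le(\kappa-1)\,\E_z|\nabla f(Y')|^2 .
\end{equation}
Taking $f$ linear shows that $|\partial_v\E_zY'|^2\le\kappa-1$. Since $\partial_vM=v+\partial_v\E_zY'$ is an orthogonal sum, $|\partial_vM|^2\le\kappa$.

Next take $f(y')=|y'-\bar y|^2$, with $\bar y$ frozen at the value $\E_zY'$. This value minimizes $\E_z|Y'-\bar y|^2$, so freezing it does not change the derivative of $\tau^2$ at $z$. By \eqref{eq:response}, $|\partial_v\tau^2|^2\le4(\kappa-1)\tau^2$. Since $\tau>0$, this gives $|\partial_v\tau|^2\le\kappa-1$.
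\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $g=\nabla H(\theta)$. The point $\theta^+$ minimizes the $h^{-1}$-strongly convex function $u\mapsto\langle g+\zeta,u-\theta\rangle+|u-\theta|^2/(2h)$ on $\Theta^\circ$. So for every $u\in\Theta^\circ$,
\[
 \langle g,\theta^+-\theta\rangle+\frac{|\theta^+-\theta|^2}{2h}
 \le\langle g,u-\theta\rangle+\frac{|u-\theta|^2}{2h}+\langle\zeta,u-\theta^+\rangle-\frac{|u-\theta^+|^2}{2h}.
\]
The last two terms sum to at most $h|\zeta|^2/2$. On $\Theta^\circ$ the function $H$ is $1$-strongly convex and its gradient is $h^{-1}$-Lipschitz. Hence
\[
 H(\theta^+)\le H(u)+\frac{1-h}{2h}|u-\theta|^2+\frac h2|\zeta|^2 .
\]
Take $u=\theta+h(\theta'-\theta)$ with $\theta'\in\Theta^\circ$. Strong convexity gives
\[
 H(u)\le(1-h)H(\theta)+hH(\theta')-\frac{h(1-h)}2|\theta'-\theta|^2 .
\]
The terms in $|\theta'-\theta|^2$ cancel, and we take the infimum over $\theta'$.
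\end{proof}

\end{document}
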